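# On the Number of Connected Components of Stabilizing Feedback Gains: the Case of a Prescribed Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many connected components the set of stabilizing static feedback gains can have when the gain is confined to a prescribed linear subspace and the plant varies. Consider any nonzero subspace of $m\times p$ gains and plants with $n\ge\max\{m,p\}$ states, where $n$ exceeds an absolute constant. We determine the logarithm of the largest number of components up to absolute constant factors, in continuous and in discrete time. The same order is reached by state feedback with $B=I$ if the subspace satisfies a sparsity condition and differs from the line of scalar matrices (discrete time) or does not contain that line (continuous time). In particular, in discrete time with $B=I$, every nonempty pattern $E$ with at most $n/10^4$ free entries in each row and column has $2^{\Theta(\sum_{e\in E}\log(n/\Delta_e))}$ components in the worst case. Here $\Delta_e$ is the larger of the numbers of free entries in the row and in the column of $e$.

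**Key words.** Feedback stabilization; structured feedback gains; connected components

## 1. Introduction

A local search over stabilizing gains that moves along continuous paths cannot leave the connected component in which it starts. Disconnectedness also rules out exact convex reformulations [9, 15]. In decentralized control, the admissible gains form a linear subspace dictated by the communication network. It is therefore natural to ask how many components a *given* structure can produce.

For single-input-single-output plants with $n$ states there are at most $\lceil n/2\rceil$ components [6], and families with one or two parameters have been studied by D-decomposition [12]. Feng and Lavaei [8, 9] found tridiagonal continuous-time instances with $2^{n-1}$ components. Bu, Mesbahi and Mesbahi [5] obtained $2^{\lfloor n/2\rfloor}$ components in discrete time, with $B=I$, from a product of two-state blocks. To our knowledge, the lower bounds in the literature are exponential in $n$ and concern specially designed structures. Recent work on output feedback, such as [1, 2, 16], addresses the complexity of deciding whether the stabilizing set is empty.

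This paper determines the order of the logarithm of the worst-case count structure by structure. For a subspace $\mathcal U$ of dimension $d\ge1$, let $r_u$ be the smallest value to which the maximal rank in $\mathcal U$ can be reduced by fewer than $u$ linear constraints. Put
$$\Psi(\mathcal U)=\sum_{u=1}^{d}\log\Big(2+\frac{n\,r_u}{d}\Big).$$
For large $n$, and at most $n$ inputs and outputs, we prove that the largest number of components is $2^{\Theta(\Psi(\mathcal U))}$ for every $\mathcal U$, with absolute implied constants (Theorems 3.7 and 4.3). In the setting of [5], namely discrete-time state feedback with $B=I$, the same holds for every sufficiently sparse $\mathcal U$ other than the scalar matrices. For example, the very subspace used in [5] has $2^{\Theta(n\log n)}$ components in the worst case. Every $\Delta$-regular communication graph with $1\le\Delta\le n/10^4$ has $2^{\Theta(n\Delta\log(n/\Delta))}$.

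The two time domains differ when $B=I$. In continuous time, the stabilizing set is connected whenever $I\in\mathcal U$; see [8] and [5, Lemma 3.10]. We show that, among sparse subspaces and for large $n$, this is the only exception to the formula. In discrete time, containing $I$ gives no such protection.

Several ingredients have predecessors. The numbers $r_u$ are a variant of the generalized weights of rank-metric codes [19], and our tangent space arguments follow [7]. Lemma 2.5 constructs a rank condenser in the spirit of [10]. Constraints are combined by shifting subsystems in frequency, as in [2, 16]. The use of Schubert calculus in output feedback is classical [4, 20], and we rely on Vakil's reality theorem [21]. Lemma 3.2 was suggested by the positivity phenomenon in [14], and its moment identity resembles the exponential transform [13].

§2 fixes notation and proves the required facts on matrix subspaces; §3 treats Hurwitz stabilizing gains; §4 treats Schur stabilizing gains; §5 concludes.

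## 2. Notation and Preliminaries

We write $\mathbb M_{m\times p}$ and $\mathbb M_n$ for spaces of real matrices. The spectral abscissa of $M$ is $\alpha(M)$, its spectral radius is $\rho(M)$, and $\mathrm i=\sqrt{-1}$. For $X\in\mathbb M_w$, let $J(X)$ be a larger square matrix, of size given by the context, with $X$ in its upper right corner and zeros elsewhere. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute. Throughout,
$$m,p\le n,\qquad n\ge n_0:=32\cdot36^2 .$$
No constant has been optimized.

Dimensions of real sets are semialgebraic dimensions [3]. We use two standard facts.

- **(T)** If a smooth matrix function has constant rank on a manifold, then each directional derivative maps its kernel into its image.
- **(R)** Suppose that the characteristic polynomials of $M_\omega(K)$, divided by nonzero scalars, converge to that of a continuous $M(K)$, uniformly for $s$ and $K$ in compact sets. By Rouché's theorem, the eigenvalues of $M(K)$, with multiplicity, are then uniform limits of eigenvalues of $M_\omega(K)$.

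Let $s_\lambda$ denote a Schur function and $\langle\cdot,\cdot\rangle$ the Hall inner product [17].

**Theorem 2.1** (Vakil [21]; see also [18]). *Let $\lambda^1,\dots,\lambda^\ell$ be partitions in the $a\times a$ square, of total size $a^2$. There are real flags for which the corresponding Schubert varieties in $\mathrm{Gr}(a,\mathbb C^{2a})$ meet transversally in $\langle s_{\lambda^1}\cdots s_{\lambda^\ell},s_{(a^a)}\rangle$ points, all real.*

### 2.1. On structured feedback gains

Let $\mathcal U\subseteq\mathbb M_{m\times p}$ be a subspace of dimension $d\ge1$. For a real triple $(A,B,C)$ with $n$ states, put
$$\mathcal K_{\mathcal H}=\{K\in\mathcal U:\alpha(A-BKC)<0\},\qquad \mathcal K_{\mathcal S}=\{K\in\mathcal U:\rho(A-BKC)<1\}.$$
Let $N_{\mathcal H}(\mathcal U)$ and $N_{\mathcal S}(\mathcal U)$ be the largest numbers of components of these sets over all such triples. For $m=p=n$, let $N^I_{\mathcal H}(\mathcal U)$ and $N^I_{\mathcal S}(\mathcal U)$ be the maxima over $A$ alone, with $B=C=I$.

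For a subspace $\mathcal V$, let $\operatorname{rk}\mathcal V$ be the largest rank of its elements. The numbers that define $\Psi(\mathcal U)$ are
$$r_u=r_u(\mathcal U)=\min\{\operatorname{rk}\mathcal V:\ \mathcal V\subseteq\mathcal U,\ \operatorname{codim}\mathcal V<u\},\qquad 1\le u\le d .$$
We always compute $\Psi$ with the same $n$, whatever the size of the matrices. Since $n\ge r_1\ge\dots\ge r_d\ge1$,
$$\Psi(\mathcal U)\ge d\log(2+n/d)\ge\max\{d\log2,\ \log(1+n)\}.\tag{2.1}$$
The *density* $\delta(\mathcal U)$ is the least $\delta\ge1$ such that $\dim\mathcal V\le\delta\operatorname{rk}\mathcal V$ for all subspaces $\mathcal V\subseteq\mathcal U$.

A *pattern* is a nonempty set $E$ of matrix positions, and $\mathcal U_E$ is the space of matrices supported on $E$. For $e\in E$, let $\Delta_e$ be the larger of the numbers of positions of $E$ in the row and in the column of $e$.

**Observation 2.2.** *We have $\delta(\mathcal U_E)\le2\max_e\Delta_e$ and $\Psi(\mathcal U_E)=\Theta\big(\sum_{e\in E}\log(2+n/\Delta_e)\big)$.*

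*Proof.* Let $K_0\in\mathcal V\subseteq\mathcal U_E$ have rank $r=\operatorname{rk}\mathcal V$, and fix an invertible $r\times r$ submatrix of $K_0$. Suppose that $K\in\mathcal V$ vanishes on the $r$ rows and $r$ columns concerned. The Schur complement of that submatrix in $K_0+K$ is the remaining block of $K$, so $K=0$. Hence $\dim\mathcal V\le2r\max_e\Delta_e$.

Order the positions so that $\Delta_1\le\dots\le\Delta_d$. Positions $u,\dots,d$ are covered by the rows and columns containing at least $\Delta_u$ positions, and there are at most $2d/\Delta_u$ of these. Thus $nr_u/d\le2n/\Delta_u$.

Conversely, let $u=\lceil v/2\rceil$. A subspace of codimension less than $u$ meets the span of the first $v$ positions in dimension greater than $v/2$. The first part gives $r_u\ge v/(4\Delta_v)$, whence
$$2+n/\Delta_v\le(4d/v)(2+nr_u/d).$$
Sum the logarithms over $v$, and use $\sum_v\log(4d/v)\le3d$ and (2.1). ∎

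### 2.2. On compressions

A *compression of size $a$* is a map $K\mapsto PKR\in\mathbb M_a$ with $P,R$ real. Several compressions are *jointly onto* on $\mathcal V$ if together they map $\mathcal V$ onto the product of their target spaces.

**Lemma 2.3.** *Suppose that $a=1$ and $b\le\dim\mathcal V$, or that every subspace of $\mathcal V$ of codimension at most $2a^2b$ contains a matrix of rank greater than $2a$. Then some $b$ compressions of size $a$ are jointly onto on $\mathcal V$.*

*Proof.* In the first case, take $b$ independent entries. In the second, let $1\le k\le ab$ and
$$\mathcal W_k=\{(X,Y)\in\mathbb M_{m\times k}\times\mathbb M_{p\times k}:\ \operatorname{tr}(X^\top KY)=0\text{ for all }K\in\mathcal V\}.$$
We claim that $\operatorname{codim}\mathcal W_k>2ak$. Suppose that $\mathcal Y_q=\{Y:\dim\mathcal VY=q\}$ is nonempty, of codimension $q'$. The part of $\mathcal W_k$ above $\mathcal Y_q$ has codimension $q+q'$.

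Choose $Y$ near which $\mathcal Y_q$ is a manifold of codimension $q'$. The subspace $\mathcal V'=\{K\in\mathcal V:KY=0\}$ has codimension $q$. By (T), $K\dot Y\in\mathcal VY$ for all $K\in\mathcal V'$ and all tangent vectors $\dot Y$. The map $\dot Y\mapsto K\dot Y$ on $\mathbb M_{p\times k}$ has rank $k\operatorname{rank}K$, so $k\operatorname{rk}\mathcal V'\le q+q'$. If $q+q'\le2ak$, then $\mathcal V'$ contradicts the hypothesis. This proves the claim.

If compressions $(P_j,R_j)_{j\le b}$ are not jointly onto, then $\sum_j\operatorname{tr}(M_jP_jKR_j)=0$ on $\mathcal V$ for some $M_j$, not all zero. Write $M_j=T_jS_j^\top$ with $S_j,T_j\in\mathbb M_{a\times k_j}$ of full column rank, and put $k=\sum k_j$. Then
$$\big([P_1^\top S_1,\dots,P_b^\top S_b],\ [R_1T_1,\dots,R_bT_b]\big)\in\mathcal W_k .$$
For fixed $(S_j,T_j)$, the left side is a surjective linear function of $(P_j,R_j)$, so this condition has codimension greater than $2ak$. The matrices $S_j,T_j$ have $2ak$ entries in total. Hence the compressions that are not jointly onto form a set of positive codimension. ∎

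**Proposition 2.4.** *Every nonzero $\mathcal U$ admits jointly onto compressions, of sizes $a_j$, and integers $L_j\ge36$ such that*
$$\sum_ja_jL_j^2\le n/32,\qquad\sum_ja_j^2\log L_j=\Omega(\Psi(\mathcal U)).$$

*Proof.* Put $x_u=nr_u/d$, and let $\gamma\le1/4$ be a small fixed power of $1/2$. Call $u$ a *level* if it is a power of two with $1/\gamma\le u\le d/2$. Observation 2.2, applied to the full pattern, gives $x_u\ge1/4$ at every level.

At level $u$, let $a\in\{1,2,4,\dots\}$ be maximal subject to $a^2\le\gamma u$ and $a\le\max\{1,r_u/3\}$. Put $b=\gamma u/a^2$ and $L=36\lceil x_u^{1/4}\rceil$.

We treat the levels in increasing order and choose $b$ compressions of size $a$ at each. The common kernel $\mathcal V\subseteq\mathcal U$ of the earlier compressions has codimension less than $\gamma u$. If $a=1$, then $b\le\dim\mathcal V$. If $a>1$, a subspace of codimension at most $2a^2b$ in $\mathcal V$ has codimension less than $u$ in $\mathcal U$, so it contains a matrix of rank at least $r_u\ge3a$. In both cases Lemma 2.3 applies to $\mathcal V$. The whole family is therefore jointly onto on $\mathcal U$.

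By the maximality of $a$, and since $d\le n^2/x_u$ and $x_u\ge1/4$,
$$ab\le\max\{2\sqrt{\gamma u},\,6\gamma u/r_u\}\le12\,n\sqrt{\frac{\gamma u}{d\,x_u}},\qquad L^2\le72^2\sqrt{x_u}.$$
The sum of $\sqrt{u/d}$ over the levels is less than $3$. Thus $\sum abL^2\le n/32$ for a suitable absolute $\gamma$. Moreover,
$$\sum a^2b\log L\ge\frac\gamma4\sum_{\text{levels}}u\log(2+x_u).$$
Every index $v\in[2/\gamma,d]$ lies in $[u,4u)$ for some level $u$. Hence
$$\Psi(\mathcal U)\le\frac2\gamma\log(2+n^2)+3\sum_{\text{levels}}u\log(2+x_u).$$
If the second term is the larger one, we are done. Otherwise, use instead a single entry that is not identically zero on $\mathcal U$, with $L=\lfloor\sqrt{n/32}\rfloor$. ∎

When $B=C=I$, a compression has to be produced by $A$ alone. For this we need $PR=0$. Put $\kappa(K)=\min_{t\in\mathbb R}\operatorname{rank}(K-tI)$.

**Lemma 2.5.** *Let $\mathcal U\subseteq\mathbb M_n$ have density $\delta$, and let the integer $w\ge1$ satisfy $3n\delta<w^2$ and $4w\le n$. There are $P\in\mathbb M_{w\times n}$ and $R\in\mathbb M_{n\times w}$, of rank $w$, such that $PR=0$ and*
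$$\operatorname{rank}(PKR)\ge\tfrac1{16}\min\{\kappa(K),2w\}\quad\text{for all }K\in\mathcal U .$$

*Proof.* Fix $K$ with $\kappa(K)=\kappa\ge1$, and put $k=\min\{\lceil\kappa/2\rceil,w\}$.

*Step 1: there are $y_1,\dots,y_k$ such that the $2k$ vectors $y_j,Ky_j$ are independent.* Otherwise, a maximal such family spans a space $W$ with $\dim W<\kappa$ and $\dim W<2w$. Let $\varpi$ be the quotient map by $W$. By maximality, $\varpi Ky=t(y)\varpi y$ whenever $\varpi y\ne0$. If $\varpi y$ and $\varpi y'$ are independent, then $t(y)=t(y+y')=t(y')$. Since $\varpi$ has rank at least two, $t$ is constant. Then $\operatorname{im}(K-tI)\subseteq W$, a contradiction.

Add $2w$ further independent vectors $y'_l$. Let $Y$ have columns $(y_j,y'_l)$, and let the rows of $X$ be the functionals dual to $(Ky_j,y'_l)$ in a basis containing all these vectors. Then
$$XY=\begin{pmatrix}0&0\\0&I_{2w}\end{pmatrix},\qquad XKY=\begin{pmatrix}I_k&G_1\\0&G_2\end{pmatrix}.$$

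*Step 2: the complex cone $\mathcal C_K=\{(P,R):PR=0,\ \operatorname{rank}PKR\le k/8\}$ has codimension at least $w^2+wk/2$.* Every fibre of matrix multiplication $\mathbb C^{w\times l}\times\mathbb C^{l\times w}\to\mathbb C^{w\times w}$ has codimension at least
$$\min_j\,[(w-j)(l-j)+wj]\ge wl-l^2/4,\tag{2.2}$$
as one sees by stratifying by the rank $j$ of the second factor.

Each irreducible component of $\mathcal C_K$ contains the origin. By the affine dimension theorem, it suffices to bound the codimension inside the linear subspace $P=(P_1\ P_2)X$, $R=Y\binom{R_1}{R_2}$. There the conditions read
$$P_2R_2=0,\qquad\operatorname{rank}\big(P_1(R_1+G_1R_2)+P_2G_2R_2\big)\le k/8 .$$
By (2.2), the first has codimension at least $w^2$. Matrices of rank at most $k/8$ form a set of dimension at most $wk/4$. So, for fixed $(P_2,R_2)$, the second has codimension at least $3wk/4-wk/4$. This proves the claim. The real points of $\mathcal C_K$ have at least the same codimension.

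*Step 3: varying $K$.* For fixed $t$, fact (T) shows that tangent spaces of $\{K\in\mathcal U:\operatorname{rank}(K-tI)=\kappa\}$ consist of matrices of rank at most $2\kappa$. They therefore have dimension at most $2\kappa\delta$. The hypotheses give $w>12\delta$, and so
$$\dim\{K\in\mathcal U:\kappa(K)=\kappa\}\le\min\{1+2\kappa\delta,\ n\delta\}<wk/2 .$$
Thus the real points of all the cones $\mathcal C_K$ together form a set of codimension greater than $w^2$. The real pairs of full rank with $PR=0$ form a nonempty manifold of codimension $w^2$, so one of them avoids this set. ∎

**Lemma 2.6.** *Let $\mathcal U\subseteq\mathbb M_n$ satisfy $\delta(\mathcal U)\le n/5000$ and $\mathcal U\not\subseteq\mathbb RI$. There is a compression $\pi$ of size $w=\lfloor n/32\rfloor$ such that:*

a. *the kernel of $\pi$ on $\mathcal U$ is $\mathcal U\cap\mathbb RI$;*

b. *$\Psi(\pi\mathcal U)=\Omega(\Psi(\mathcal U))$;*

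c. *there are invertible $T_\sigma\in\mathbb M_n$ with $T_\sigma^{-1}(\sigma^2K)T_\sigma\to J(\pi K)$ as $\sigma\downarrow0$, uniformly on bounded sets.*

*Proof.* Since $w\ge n/40$, Lemma 2.5 applies. With $\pi K=PKR$, we have $\pi I=0$ and $\kappa(K)\le320\operatorname{rank}\pi K$ on $\mathcal U$. This gives (a).

For (b), let $u\le d-1$ and $r=r_u(\pi\mathcal U)$. Let $\mathcal V\subseteq\mathcal U$ be the preimage of a subspace attaining $r$. Each $K\in\mathcal V$ satisfies $\operatorname{rank}(K-t(K)I)\le320r$ for some $t(K)$. If $960r<n$, subadditivity of rank shows that $t(K)$ is unique and linear in $K$. Its kernel has codimension less than $u+1$ in $\mathcal U$, so $r_{u+1}(\mathcal U)\le320r$. Hence $r_{u+1}(\mathcal U)\le960r$ in all cases. It follows that $\Psi(\mathcal U)\le\log(2+n^2)+O(\Psi(\pi\mathcal U))$, and (2.1) gives (b).

For (c), choose $T=(T_1\ T_2\ R)$ such that $PT_1=I$ and the columns of $(T_2\ R)$ are a basis of $\ker P$. The upper right block of $T^{-1}KT$ is $PKR$. Take $T_\sigma=T\operatorname{diag}(\sigma I_w,I,\sigma^{-1}I_w)$. ∎

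## 3. Properties of Hurwitz Stabilizing Feedback Gains

This section establishes the following.

a. $O(w)$ states suffice to confine all $w^2$ entries of a gain to a bounded component.

b. For $L\ge36$, a compression of size $a$ yields $L^{\Omega(a^2)}$ components at a cost of $O(aL^2)$ states.

c. $\log N_{\mathcal H}(\mathcal U)=\Theta(\Psi(\mathcal U))$, and the same holds with $B=C=I$ for sparse subspaces not containing $I$.

It is convenient to begin with complex plants and real gains. For compact sets $Z,F\subset\mathbb M_a$, let $\nu(Z,F)$ be the least number of states of a complex triple such that
$$\alpha(A+BKC)<0\ \text{ on }Z,\qquad\alpha(A+BKC)>0\ \text{ on }F .$$
We say that $F$ *isolates* $Z$ in $\mathcal V$ if $F\subset\mathcal V$ is compact, $Z$ is finite, and the points of $Z$ lie in distinct bounded components of $\mathcal V\setminus F$.

**Lemma 3.1.**

a. *If $\phi(K)=K_0+PKR$, then $\nu(Z,F)\le\nu(\phi Z,\phi F)$.*

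b. *$\nu(Z,F_1\cup F_2)\le\nu(Z,F_1)+\nu(Z,F_2)$.*

c. *Write $K=\begin{pmatrix}k&K_{12}\\K_{21}&K_{22}\end{pmatrix}$ with $k$ scalar, and let $\phi(K)=K_{22}-K_{21}K_{12}/k$. If $k\ne0$ on $Z\cup F$, then $\nu(Z,F)\le\nu(\phi Z,\phi F)+1$.*

*Proof.* For (a), absorb $K_0,P,R$ into the triple.

For (b), take triples for $F_1$ and $F_2$, with closed-loop matrices $M_1$ and $M_2$, and form
$$\begin{pmatrix}A_1&0\\0&A_2+\mathrm i\omega I\end{pmatrix}+\begin{pmatrix}B_1\\B_2\end{pmatrix}K\,(C_1\ \ C_2).$$
Apply (R) to this matrix and to its shift by $-\mathrm i\omega I$. As $\omega\to\infty$, its eigenvalues are those of $M_1$ and $M_2+\mathrm i\omega I$, up to errors that tend to zero uniformly on $Z\cup F_1\cup F_2$.

For (c), take a triple for $(\phi Z,\phi F)$ and form
$$\begin{pmatrix}-\omega&0\\0&A\end{pmatrix}+\begin{pmatrix}\mathrm i\omega^2&0\\0&B\end{pmatrix}K\begin{pmatrix}1&0\\0&C\end{pmatrix}.$$
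Its characteristic polynomial, divided by $-\mathrm i\omega^2k$, tends to that of $A+B\phi(K)C$. By (R), this accounts for all eigenvalues but one. The trace shows that the remaining one has real part $-\omega+O(1)$. ∎

For a power series $f(x)=\sum f_jx^j$, let $H[f]=(f_{i+j})_{i,j=1}^w$.

**Lemma 3.2.** *For every $w\ge1$ there is a real power series $g$ with $g(0)=0$ such that the quadratic form*
$$Q(K)=\sum_{q\ge1}\operatorname{tr}\big(K\,H[xg'g^{q-1}]\,K\,H[g^q]\big)$$
*is positive definite on $\mathbb M_w$.*

*Proof.* The terms with $q>2w$ vanish. Let $p_0$ and $p_1$ be the even and odd parts of $\sum_{k=0}^w4^{-k^2}x^k$. Put
$$g=p_1/p_0,\qquad D(x,y)=p_0(x)p_0(y)-p_1(x)p_1(y).$$
On $|x|=16^j$, the $k$th term has modulus $4^{j^2-(k-j)^2}$. For $0\le j\le w$, the $j$th term thus exceeds the sum of the others, and $D(x,\bar x)$ has sign $(-1)^j$.

For each $\theta$, the even real polynomial $t\mapsto D(te^{\mathrm i\theta},te^{-\mathrm i\theta})$ has degree at most $2w$ and equals $1$ at $0$. By the sign changes, it equals $\prod_{\tau\in\mathcal T_\theta}(1-\tau t)$ for a set $\mathcal T_\theta$ of $2w$ distinct nonzero real numbers.

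Write $-\log D=\sum\gamma_{ab}x^ay^b$. Comparing powers of $t$, and then Fourier coefficients, gives
$$(a+b)\gamma_{ab}=\frac1{2\pi}\int_0^{2\pi}\sum_{z\in e^{\mathrm i\theta}\mathcal T_\theta}\bar z^az^b\,d\theta\qquad(a,b\ge1).\tag{3.1}$$
On the other hand,
$$-\log D=-\log p_0(x)-\log p_0(y)+\sum_{q\ge1}g(x)^qg(y)^q/q .$$
Hence $\gamma_{ab}=\gamma_{ba}$, and $a\gamma_{ab}=\sum_q(xg'g^{q-1})_a(g^q)_b$ for $a,b\ge1$. Therefore
$$Q(K)=\sum_{i,j,k,l}K_{ij}K_{kl}\,(j+k)\,\gamma_{j+k,\,l+i}.$$
Symmetrizing in $(i,j)$ and $(k,l)$ and using (3.1), we obtain
$$Q(K)=\frac1{4\pi}\int_0^{2\pi}\sum_{z\in e^{\mathrm i\theta}\mathcal T_\theta}\Big|\sum_{i,j}K_{ij}z^i\bar z^j\Big|^2d\theta .$$
The integrand is continuous. If $Q(K)=0$, then for every $\theta$ the polynomial $\sum K_{ij}t^{i+j}e^{\mathrm i(i-j)\theta}$, of degree at most $2w$ in $t$, vanishes on $\mathcal T_\theta\cup\{0\}$. It is then identically zero, so $K=0$. ∎

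**Proposition 3.3.** *If $F\subset\mathbb M_w$ is compact and $0\notin F$, then $\nu(\{0\},F)\le6w$.*

*Proof.* Let $\Lambda$ be multiplication by $g$ on $\mathbb R[x]/(x^{2w+1})$; it is nilpotent. For $1\le j\le w$, put $B_1e_j=x^{w-j}$, $B_2e_j=xg'x^{w-j}$ and $(C_0f)_j=f_{w+j}$. Then $C_0B_1=0$, and
$$G(z):=C_0(zI-\Lambda)^{-1}B_1+C_0(z^{-1}I-\Lambda)^{-1}B_2=\sum_{q\ge1}\big(H[g^q]z^{-q-1}+H[xg'g^{q-1}]z^q\big).$$
Let $G_0(z)=G(z)-G(-\mathrm i)$ and $f_K(z)=\det(I-KG_0(z))$.

For small $K$, the series $\log f_K=-\sum_j\operatorname{tr}((KG_0)^j)/j$ converges on $|z|=1/2$. Inside this circle, $f_K$ has no pole except possibly at $0$. The sum of its zeros there is
$$\frac1{2\pi\mathrm i}\oint z\frac{f_K'}{f_K}\,dz=-\frac1{2\pi\mathrm i}\oint\log f_K\,dz=Q(K)+O_w(\|K\|^3),$$
where the implied constant depends on $w$. Here we used that $G_0$ has no $z^{-1}$ term. By Lemma 3.2, $f_K$ has a zero with positive real part for all small $K\ne0$.

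The substitution $1/z=1/s+\mathrm i$ preserves the open right half-plane. It turns $G_0$ into a strictly proper transfer matrix in $s$, of McMillan degree at most $4w+2\le6w$, with poles in $\{0,\mathrm i\}$. A minimal realization satisfies
$$\det(sI-A-BKC)=\det(sI-A)\,f_K(z(s)).$$
Thus $\alpha(A)=0$, while $\alpha(A+BKC)>0$ for small $K\ne0$. Scale $B$ so that the latter inequality holds on $F$. Then replace $A$ by $A-\varepsilon I$ with $\varepsilon>0$ small. ∎

**Proposition 3.4.** *Let $L\ge36$ be an integer.*

a. *There is $F$ isolating some $Z$ in $\mathbb R$, with $|Z|=L$ and $\nu(Z,F)\le L+1$.*

b. *If $L$ divides $a$, there is $F$ isolating some $Z$ in $\mathbb M_a$, with $|Z|\ge L^{a^2/2}$ and $\nu(Z,F)\le6aL^2$.*

*Proof.* (a) The polynomial $(s-\mathrm ik)(s+1)^L-\varepsilon(s-1)^L$ is monic and affine in $k$. It is thus the closed-loop characteristic polynomial of a complex triple in companion form with $L+1$ states. Put $k=\cot(\vartheta/2)$, $0<\vartheta<2\pi$. As $\varepsilon\downarrow0$, $L$ roots tend to $-1$, and the last is $\mathrm ik+\varepsilon e^{\mathrm iL\vartheta}+o(\varepsilon)$. Let $Z$ correspond to $\vartheta=(2j-1)\pi/L$ and $F$ to $\vartheta=(2j-1\pm\frac34)\pi/L$, for $1\le j\le L$.

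(b) Let $a=L\mu$, and apply Theorem 2.1 to $L^2$ copies of the square partition $\square=(\mu^\mu)$. Each condition requires an $a$-plane to meet a fixed real $a$-plane in dimension at least $\mu$. Choose real coordinates in which the fixed planes and all the solutions are graphs of matrices. We obtain $\Phi_1,\dots,\Phi_{L^2}\in\mathbb M_a$ such that
$$Z=\{K\in\mathbb M_a:\operatorname{rank}(K-\Phi_t)\le a-\mu\text{ for all }t\}$$
has $\langle s_\square^{L^2},s_{(a^a)}\rangle$ elements. By transversality, each element is a smooth point of every one of these determinantal varieties. So all the ranks equal $a-\mu$ on $Z$.

*The number of states.* For each $t$, choose invertible $S_t,T_t$ such that the first $a-\mu$ leading principal minors of $S_t(K-\Phi_t)T_t$ are nonzero on $Z$; a generic choice works. Take disjoint closed balls around the points of $Z$ on which all these minors remain nonzero. Let $F$ be the union of their boundaries.

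Let $\Sigma_t(K)\in\mathbb M_\mu$ be the corresponding Schur complements. They all vanish on $Z$, and they have no common zero on $F$. Hence, for small $\varepsilon>0$, the compact sets $F_t=\{K\in F:\|\Sigma_t(K)\|\ge\varepsilon\}$ cover $F$. Lemma 3.1(a), followed by $a-\mu$ applications of Lemma 3.1(c) and by Proposition 3.3, gives $\nu(Z,F_t)\le a-\mu+6\mu\le6a$. By Lemma 3.1(b), $\nu(Z,F)\le6aL^2$.

*The number of points.* Divide the $a\times a$ square into $\mu\times\mu$ blocks, and fill it one antidiagonal of blocks at a time. The antidiagonals have $k_j=1,2,\dots,L,\dots,2,1$ blocks. An antidiagonal of $k$ blocks is a skew shape with Schur function $s_\square^k$. Since Littlewood–Richardson coefficients are nonnegative,
$$|Z|\ge\prod_j\langle s_\square^{k_j},s_\square^{k_j}\rangle .$$
Let $h$ be the product of the hook lengths of $\square$. Their mean is $\mu$, so $h\le\mu^{\mu^2}$. Put $q=k\mu^2$. In the orthogonal basis of power sums, $s_{(1)}^q$ has squared norm $q!$ and occurs in $s_\square^k$ with coefficient $h^{-k}$. Hence
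$$\langle s_\square^k,s_\square^k\rangle\ge q!/h^{2k}\ge(k/e)^{k\mu^2}.$$
The $2L-1$ numbers $k_j$ sum to $L^2$. Convexity of $k\log k$ now gives $|Z|\ge(L/2e)^{a^2}\ge L^{a^2/2}$. ∎

We next combine these blocks into one real system.

**Lemma 3.5.** *Let $\mathcal V\subseteq\mathbb M_w$ admit jointly onto compressions of sizes $a_j$. Let $L_j\ge36$ and $n'\ge14w+12\sum a_jL_j^2$ be integers. There are $A_0\in\mathbb M_{n'}$ and a set $F$ isolating some $Z$ in $\mathcal V$ such that*
$$\log|Z|\ge\tfrac18\sum a_j^2\log L_j,\qquad\alpha(A_0-J(X))<0\text{ on }Z,\qquad\alpha(A_0-J(X))>0\text{ on }F .$$

*Proof.* If $a_j<L_j$, replace the $j$th compression by its $a_j^2$ entries; note that $a_j^2(L_j+1)\le a_jL_j^2$. Otherwise, replace it by its leading block of size $L_j\lfloor a_j/L_j\rfloor\ge a_j/2$. The new compressions $\pi_l$ are jointly onto. Proposition 3.4 provides pairs $(Z_l,F_l)$ with
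$$\sum_l\log|Z_l|\ge\tfrac18\sum a_j^2\log L_j,\qquad\sum_l\nu(Z_l,F_l)\le6\sum a_jL_j^2 .$$
Choose $Z\subset\mathcal V$ that maps bijectively onto $\prod Z_l$.

Proposition 3.3, applied to the unit sphere, gives a triple whose closed loop is Hurwitz stable near $0$. After scaling $B$, we find a closed ball $\mathbb B\subset\mathcal V$ containing $Z$ in its interior, with $\nu(Z,\partial\mathbb B)\le6w$. The set
$$F=\partial\mathbb B\cup\bigcup_l\big(\mathbb B\cap\pi_l^{-1}F_l\big)$$
isolates $Z$. By Lemma 3.1, $\nu(Z,F)\le6w+6\sum a_jL_j^2$.

Replace a complex triple attaining $\nu(Z,F)$ by
$$\Big(\operatorname{diag}(A+\mathrm i\omega I,\ \bar A-\mathrm i\omega I),\ \tbinom{B}{\bar B},\ (C\ \ \bar C)\Big),$$
which is similar to a real triple. For large $\omega$, the argument of Lemma 3.1(b) shows that the signs of $\alpha$ on $Z\cup F$ are unchanged. After adding decoupled stable states, we have a real triple, again denoted $(A,B,C)$, with $n'-2w$ states.

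With a new large parameter $\omega$, define $A_0$ by
$$A_0-J(X)=\begin{pmatrix}-\omega I&0&-X\\-\omega B&A&0\\0&\omega C&-\omega I\end{pmatrix}.$$
Its characteristic polynomial is
$$(s+\omega)^{2w}\det\big(sI-A-\omega^2(s+\omega)^{-2}BXC\big).$$
By (R), $n'-2w$ eigenvalues tend to those of $A+BXC$. Dividing the matrix by $\omega$ shows that the other $2w$ are $-\omega(1+o(1))$. Both limits are uniform on $Z\cup F$. ∎

### 3.1. Connectedness of Structured Hurwitz Stabilizing Gains

We state the upper bound in a form that also covers discrete time.

**Lemma 3.6.** *Let $\mathcal L(K)\in\mathbb M_q$ be affine in $K\in\mathcal U$, with $\operatorname{rank}(\mathcal L(K)-\mathcal L(0))\le2n\operatorname{rank}K$, and let $b,c\in\mathbb R^q$. Let $\mathcal K\subseteq\mathcal U$ be an open set on which $\mathcal L$ is invertible. Suppose that $f=c^\top\mathcal L^{-1}b$ is nonnegative on $\mathcal K$ and tends to $\infty$ at every boundary point. Then $\mathcal K$ has at most $e^{O(\Psi(\mathcal U))}$ components.*

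*Proof.* *Coordinates.* For $0\le\ell\le\ell_*=\lfloor\log_2d\rfloor$, let $\mathcal V_\ell$ attain $r_{2^\ell}$. Put $\mathcal W_\ell=\mathcal V_0\cap\dots\cap\mathcal V_\ell$ and $\mathcal W_{\ell_*+1}=0$; note that $\mathcal W_0=\mathcal U$. Take coordinates $x=(x^0,\dots,x^{\ell_*})$ on $\mathcal U$, where $x^\ell\in\mathbb R^{d_\ell}$ parametrizes a complement of $\mathcal W_{\ell+1}$ in $\mathcal W_\ell$. Then $d_\ell<2^{\ell+1}$.

Apply (T) at an element of maximal rank in the space $\{\mathcal L(K)-\mathcal L(0):K\in\mathcal W_\ell\}$. All its elements map a fixed subspace of codimension at most $2nr_{2^\ell}$ into a fixed subspace of dimension at most $2nr_{2^\ell}$. Intersecting the former and adding the latter, over the indices from $\ell$ to $\ell_*$, gives two nested families. So, after constant row and column operations, $x^\ell$ occurs in the entry $\mathcal L_{st}$ only if
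$$\min\{s,t\}\le D_\ell:=2n\sum_{j=\ell}^{\ell_*}r_{2^j}.$$
Note that $D_\ell\le2nr_{2^\ell}\,d/2^\ell$.

*Critical points.* The function $f(x)+\|x-x_*\|^2$ attains a minimum on each component of $\mathcal K$. By Sard's theorem, we can choose $x_*$ so that all its critical points are nondegenerate. Each then gives an isolated complex solution $(x,y,z)$ of
$$\mathcal L(x)y=b,\qquad\mathcal L(x)^\top z=c,\qquad z^\top(\partial_i\mathcal L)y=2(x-x_*)_i\quad(1\le i\le d).\tag{3.2}$$

*Counting.* Let $\mathbb X=\prod_\ell\mathbb P^{d_\ell}$, with hyperplane classes $h_\ell$. Put
$$\eta=\sum_\ell h_\ell,\qquad\xi_s=\sum_{\ell:\,s\le D_\ell}h_\ell,\qquad\mathcal E=\mathcal O\oplus\bigoplus_{s=1}^q\mathcal O(-\xi_s).$$
Let $\mathbb P(\mathcal E)$ be the bundle of lines in $\mathcal E$. Then $\mathbb P(\mathcal E)\times_{\mathbb X}\mathbb P(\mathcal E)$ compactifies the $(x,y,z)$-space. Let $\zeta,\zeta'$ be the classes of its two bundles $\mathcal O(1)$.

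The sections of $\zeta$ are the polynomials $\phi_0+\sum_t\phi_t(x)y_t$, with $\phi_0$ constant and $\phi_t$ of multidegree at most $\xi_t$. The entry $\mathcal L_{st}$ has multidegree at most $\xi_s+\xi_t$. Hence the three kinds of equations in (3.2) are sections of $\zeta+\xi_s$, of $\zeta'+\xi_s$ and of $\zeta+\zeta'+\eta$.

These bundles are globally generated, and isolated zeros persist when the sections are perturbed to generic ones. The number of isolated solutions is thus at most
$$\int(\zeta+\zeta'+\eta)^d\prod_s(\zeta+\xi_s)(\zeta'+\xi_s).$$
The push-forward of $\sum_j\zeta^j$ from $\mathbb P(\mathcal E)$ to $\mathbb X$ is the Segre class $\prod_s(1-\xi_s)^{-1}$ [11, Chapter 3]. So the integral is at most the coefficient of $\prod h_\ell^{d_\ell}$ in
$$(2+\eta)^d\prod_s\Big(\frac{1+\xi_s}{1-\xi_s}\Big)^2 .$$
This series has nonnegative coefficients. Evaluate it at $h_\ell=2^\ell/(4d+4D_\ell)$. Then $\xi_s\le\eta\le1/2$ and $\sum_s\xi_s\le\sum_\ell D_\ell h_\ell\le d/2$. Since $(1+\xi)/(1-\xi)\le e^{3\xi}$ on $[0,1/2]$, the value is at most $3^de^{3d}$. The coefficient is at most this value times $\prod h_\ell^{-d_\ell}$, and the logarithm of that bound is at most
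$$5d+\sum_\ell2^{\ell+1}\log\Big(8\,(d/2^\ell)^2\,(2+nr_{2^\ell}/d)\Big).$$
Finally, $\sum_\ell2^\ell\log(d/2^\ell)=O(d)$, and monotonicity of $r_u$ gives $\sum_\ell2^\ell\log(2+nr_{2^\ell}/d)\le2\Psi(\mathcal U)$. The lemma follows from (2.1). ∎

**Theorem 3.7.** *Let $n\ge n_0$ and $m,p\le n$, and let $\mathcal U\subseteq\mathbb M_{m\times p}$ be a nonzero subspace.*

a. *$\log N_{\mathcal H}(\mathcal U)=\Theta(\Psi(\mathcal U))$.*

b. *If $m=p=n$, $\delta(\mathcal U)\le n/5000$ and $I\notin\mathcal U$, then $\log N^I_{\mathcal H}(\mathcal U)=\Theta(\Psi(\mathcal U))$.*

*Proof.* *Upper bounds.* Put $M=A-BKC$ and $\mathcal L(K)Y=-MY-YM^\top$ for $Y\in\mathbb M_n$. The linear part of $\mathcal L$ has rank at most $2n\operatorname{rank}K$. On $\mathcal K_{\mathcal H}$, the operator is invertible and the solution of $\mathcal L(K)Y=I$ is positive definite. Testing this equation on a left eigenvector of $M$ gives $\operatorname{tr}Y\ge1/(2|\alpha(M)|)$. Lemma 3.6 applies with $f=\operatorname{tr}Y$.

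*Lower bound in (a).* Take the compressions $(P_j,R_j)$ of Proposition 2.4. Stack the $P_j$ into $P$, and place the $R_j$ side by side in $R$. Then $\mathcal V=P\mathcal UR\subseteq\mathbb M_w$ with $w=\sum a_j\le n/32$, and the diagonal blocks are jointly onto on $\mathcal V$.

Apply Lemma 3.5 with $n'=n$, which is allowed since $14w+12\sum a_jL_j^2\le26n/32$. Take $A=A_0$, $B=\binom P0$ and $C=(0\ \ R)$, so that $BKC=J(PKR)$. The image of $\mathcal K_{\mathcal H}$ in $\mathcal V$ contains $Z$ and avoids $F$. Hence $\mathcal K_{\mathcal H}$ has at least $|Z|=e^{\Omega(\Psi(\mathcal U))}$ components.

*Lower bound in (b).* The compression $\pi$ of Lemma 2.6 is injective on $\mathcal U$. Apply Proposition 2.4 and Lemma 3.5 to $\mathcal V=\pi\mathcal U$, with $n'=n$. By Lemma 2.6(b), $\log|Z|=\Omega(\Psi(\mathcal U))$. For $A=T_\sigma A_0T_\sigma^{-1}$,
$$T_\sigma^{-1}(A-\sigma^2K)T_\sigma\longrightarrow A_0-J(\pi K)$$
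uniformly on the compact set $\mathcal U\cap\pi^{-1}(Z\cup F)$. For small $\sigma$, the gain $\sigma^2K$ is thus stabilizing when $\pi K\in Z$, and is not stabilizing when $\pi K\in F$. This gives at least $|Z|$ components. ∎

## 4. Properties of Schur Stabilizing Feedback Gains

In discrete time we establish the following.

a. $\log N_{\mathcal S}(\mathcal U)=\Theta(\Psi(\mathcal U))$.

b. The same holds with $B=C=I$ for every sparse subspace except $\mathbb RI$, even if it contains $I$.

c. For patterns, this order can be read off from the row and column degrees.

**Lemma 4.1.** *$\log N_{\mathcal S}(\mathcal U)=O(\Psi(\mathcal U))$.*

*Proof.* With $M=A-BKC$, put $\mathcal L(K)(Y,W)=(Y-MW,\ W-YM^\top)$. The linear part has rank at most $2n\operatorname{rank}K$, and $\mathcal L$ is invertible on $\mathcal K_{\mathcal S}$. The equation $\mathcal L(K)(Y,W)=(I,0)$ gives $Y-MYM^\top=I$. Thus $Y$ is positive definite and $\operatorname{tr}Y\ge1/(1-\rho(M)^2)$. Apply Lemma 3.6. ∎

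**Lemma 4.2.** *In the setting of Lemma 3.5, there are $A_1\in\mathbb M_{n'}$ and $\beta\in(0,1)$ such that $\rho(A_1-J(X))<1$ on $Z$ and $\rho(A_1-J(X))>1+\beta$ on $F$.*

*Proof.* For small $h>0$, the matrix $I+h(A_0-J(X))$ is Schur stable on the finite set $Z$. Its spectral radius exceeds $1$ on $F$, uniformly by compactness. A similarity by $\operatorname{diag}(hI_w,I)$ turns $hJ(X)$ into $J(X)$. ∎

### 4.1. Connectedness of Structured Schur Stabilizing Gains

**Theorem 4.3.** *Let $n\ge n_0$ and $m,p\le n$, and let $\mathcal U\subseteq\mathbb M_{m\times p}$ be a nonzero subspace.*

a. *$\log N_{\mathcal S}(\mathcal U)=\Theta(\Psi(\mathcal U))$.*

b. *If $m=p=n$, $\delta(\mathcal U)\le n/5000$ and $\mathcal U\ne\mathbb RI$, then $\log N^I_{\mathcal S}(\mathcal U)=\Theta(\Psi(\mathcal U))$.*

*Proof.* Lemma 4.1 gives the upper bounds. For (a), and for (b) when $I\notin\mathcal U$, repeat the lower bound arguments of Theorem 3.7 with $A_1$ in place of $A_0$.

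It remains to treat $\mathcal U=\mathcal U_0\oplus\mathbb RI$ with $\mathcal U_0\ne0$. The compression $\pi$ of Lemma 2.6 maps $\mathcal U_0$ bijectively onto $\mathcal V=\pi\mathcal U$. Apply Proposition 2.4 and Lemmas 3.5 and 4.2 to $\mathcal V$, with $n'=n-2\ge26n/32$. As before, $\log|Z|=\Omega(\Psi(\mathcal U))$.

Insert two decoupled states with eigenvalues $\pm(1-\beta/2)$ between the first $w$ and the last $w$ states of $A_1$. Call the result $A_2$, and put
$$M(X,t)=A_2-J(X)-tI .$$
Let $\mathbb B$ be the ball from the proof of Lemma 3.5. The set
$$\widehat F=\big(F\times[-\beta,\beta]\big)\cup\big(\mathbb B\times\{-\beta,\beta\}\big)$$
isolates $Z\times\{0\}$ in $\mathcal V\times\mathbb R$. We have $\rho(M)<1$ on $Z\times\{0\}$. We also have $\rho(M)>1$ on $\widehat F$: on its first part by Lemma 4.2, and on its second part because of the inserted states.

Let $A=T_\sigma A_2T_\sigma^{-1}$. For $K\in\mathcal U_0$,
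$$T_\sigma^{-1}(A-\sigma^2K-tI)T_\sigma\longrightarrow M(\pi K,t)$$
uniformly on compact sets. Both strict inequalities therefore persist for small $\sigma$. Since $(\pi K,t)\mapsto\sigma^2K+tI$ is a linear isomorphism from $\mathcal V\times\mathbb R$ onto $\mathcal U$, the set $\mathcal K_{\mathcal S}$ has at least $|Z|$ components. ∎

**Remark 4.4.** The exception in (b) is needed: for $\mathcal U=\mathbb RI$, the stabilizing set is an intersection of intervals. Some restriction on density is also needed, since the unconstrained state-feedback set is contractible [5]. All our lower bounds rest on strict inequalities over compact sets of closed-loop matrices, so they hold on an open set of matrices $A$. In particular, the plants can be taken controllable and observable.

**Corollary 4.5.** *Let $n\ge n_0$, and let $E$ be an $n\times n$ pattern with $\Delta_e\le n/10^4$ for all $e\in E$. Then*
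$$\log N^I_{\mathcal S}(\mathcal U_E)=\Theta\Big(\sum_{e\in E}\log\frac n{\Delta_e}\Big).$$
*The same holds for $N^I_{\mathcal H}(\mathcal U_E)$ if $E$ omits at least one diagonal position. Otherwise $N^I_{\mathcal H}(\mathcal U_E)=1$.*

*Proof.* Combine Observation 2.2 with Theorems 3.7 and 4.3. The last assertion is the result of Feng and Lavaei that $\mathcal K_{\mathcal H}$ is connected when $B=C=I$ and $I\in\mathcal U$ [5, Lemma 3.10]. ∎

**Example 1.** Let $B=C=I$ and $n\ge n_0$.

a. The subspace of [5, Lemma 4.11] has one parameter in each of $d=\lfloor n/2\rfloor$ diagonal $2\times2$ blocks. Here $\delta=1$ and $r_u=2(d-u+1)$. Its worst-case count is therefore $2^{\Theta(n\log n)}$, compared with $2^{\lfloor n/2\rfloor}$ for the plant chosen in [5].

b. Diagonal gains have $2^{\Theta(n\log n)}$ components in the worst case in discrete time, and always one in continuous time. If a single agent loses its controller, the continuous-time worst case also becomes $2^{\Theta(n\log n)}$.

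c. Every pattern with exactly $\Delta$ positions in each row and column, $1\le\Delta\le n/10^4$, has the discrete-time worst-case count $2^{\Theta(n\Delta\log(n/\Delta))}$, however the links are arranged.

## 5. Conclusion

For large $n$ and at most $n$ inputs and outputs, the logarithm of the worst-case number of components is determined, up to absolute factors, by the ranks available in the gain subspace. For sparse subspaces the same order is reached with $B=C=I$, apart from the stated exceptions involving the identity. The disconnectedness found in [5, 8] thus occurs, for suitable plants, with essentially every sparse structure.

We have not determined the constant in the exponent, nor the density at which the formula fails for $B=C=I$. Our plants use widely separated scales, and we make no claim about their conditioning or about typical plants.
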